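# Strong Approximation of Diffusions on Networks: a Sharp Logarithmic Barrier at the Vertex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basti, Berry and Camilli proved that a random walk on an edge-adapted lattice converges in law to a Kirchhoff or sticky diffusion on a star network. We determine how far this can be upgraded to strong convergence, for driftless diffusions started at a vertex with at least three edges. The strong error is the least mean terminal distance over couplings that are non-anticipating on a time grid with $n\ge2$ intervals. If each interval contains $w$ steps of the walk, this error has the exact order $\min\{1,w^{-1/2}\log n\}$. On the line it is $O(w^{-1/2})$. The lower bound is a quantitative form of Tsirelson's triple point theorem, and it holds for every scheme with $O(\sqrt w)$ likely successors at each grid time. We also show that, at a Kirchhoff vertex, the Gaussian Euler–Maruyama scheme that places its overshoot on a random edge has exact marginals but does not converge strongly.

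## 1. Introduction

Diffusions on networks describe random motion along one-dimensional branches that meet at junctions. The basic example is Walsh's Brownian motion on a star [5], and the general theory goes back to Freidlin and Wentzell [10]. Under a Kirchhoff condition the process spends no time at the junction, whereas under a sticky condition it is delayed there [7].

On the numerical side, Basti, Berry and Camilli [6] recently proposed an analogue of the Euler–Maruyama method for both conditions. Their chain has a fixed time step $h$ and moves on a lattice of mesh proportional to $\sqrt h$ that contains the vertex. They prove that it converges in law. For other chains, Wasserstein rates on path space are known on the line [2] and on metric graphs [1]. These rates come from embedding the chain in the diffusion at random times, and put no restriction on the information exchanged between the two processes.

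In Euclidean space the Euler–Maruyama method also converges strongly [12]. The scheme and the diffusion are advanced together, neither sees the future of the other, and they remain close. Couplings with this non-anticipation property are called bicausal in optimal transport [3]; see [11] for the continuous-time theory. They give a meaning to strong convergence on a network, where the diffusion is not a function of its driving Brownian motion.

A theorem of Tsirelson [13] indicates that a vertex with three or more edges is an obstacle. Take two Walsh motions in a common filtration whose driving Brownian motions have correlation bounded away from $\pm1$. Their mean distance then has a positive lower bound that does not depend on the correlation. See [4] for a short proof and [15] for a related result on sticky Brownian motion. These results concern perturbations acting at all time scales, and they do not tell how accurate a scheme with finitely many steps has to be.

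The purpose of this paper is to answer that question. We consider a star with $N\ge3$ edges, zero drift, and arbitrary fixed stickiness, weights and edgewise constant diffusion coefficients. All processes start at the vertex. This includes the setting in which the chain is simulated in [6]. Since a single lattice step cannot closely match a Gaussian increment, we impose non-anticipation only at the multiples of $\delta=T/n=wh$. We prove that the strong error of the chain of [6] has the exact order
$$
\min\Big\{1,\ \sqrt{h/\delta}\,\log (T/\delta)\Big\}.
$$
Strong convergence therefore holds if and only if $\delta/(h\log^2(1/h))\to\infty$. For Brownian motion on the line, $\delta/h\to\infty$ is enough.

The logarithm cannot be removed by redesigning the vertex rule. Any scheme, Markovian or not, that has at most $M$ likely successors at each grid time has strong error at least $c\min\{1,M^{-1}\log n\}$.

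Our second result concerns schemes with continuous increments that preserve the martingale structure of the diffusion. For these, a one-step error $\kappa\sqrt\delta$ near the vertex forces a global error at least $c\kappa$. We deduce that a natural Gaussian Euler–Maruyama scheme at a Kirchhoff vertex does not converge strongly.

Two ideas are taken from the theory of filtrations. One is to compare two conditionally independent copies of the diffusion [9, 13]. The other is that their distance gains a drift proportional to $N-2$ whenever one of them visits the vertex without the other [4, 13]. We also use Warren's representation of sticky Brownian motion [14]. What we add is a convexity argument showing that each spatial scale contributes separately to the distance, together with a coupling that attains the resulting bound.

Section 2 fixes the setting. Section 3 contains the general lower bound, Section 4 the exact error of the random-walk scheme, and Section 5 the results for continuous increments. The technical lemmas are proved in the appendices.

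## 2. Networks, Diffusion Processes and Non-anticipating Couplings

Let $\Gamma$ consist of $N$ half-lines $\Gamma^\iota$ glued at the vertex $O$, with geodesic distance $d$. Except in Remark 4.4, we assume $N\ge3$. Points are written $x=(\iota,r)$, where $r=|x|:=d(x,O)$. Set $\pi^\iota(x):=|x|\mathbf 1_{\{x\in\Gamma^\iota\}}$. Given positive weights $\gamma^\iota$ with sum one, we have
$$
d(x,x')=\sum_\iota|\pi^\iota(x)-\pi^\iota(x')|\ \le\ d_\gamma(x,x'):=\sum_\iota\frac{|\pi^\iota(x)-\pi^\iota(x')|}{\gamma^\iota}\ \le\ Cd(x,x').
$$

Fix $T>0$, $\eta\ge0$ and $\sigma^\iota>0$. The diffusion $X$ has generator $\mathcal G=\frac12(\sigma^\iota)^2\partial_{xx}$ on $\Gamma^\iota$, with the vertex condition
$$
\eta\,\mathcal Gf(O)=\sum_\iota\gamma^\iota\sigma^\iota\partial_xf^\iota(0).
$$
Dividing the coordinate on $\Gamma^\iota$ by $\sigma^\iota$ changes distances by bounded factors, so we take $\sigma^\iota=1$. Positive constants $c,C$ depend only on $N,\gamma,\sigma,\eta,T$.

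We use the following standard description [5, 7]. The process $X$ is strong Markov in a filtration that carries a Brownian motion $W$ and a continuous nondecreasing process $L$, growing only on $\{X=O\}$, such that
$$
d|X|=\mathbf 1_{\{X\ne O\}}dW+dL,\qquad \mathbf 1_{\{X=O\}}dt=\eta\,dL .
$$
Each $\pi^\iota(X)-\gamma^\iota L$ is a martingale. If $X(0)=O$, then given $|X(t)|=r>0$ the edge containing $X(t)$ has law $\gamma$.

The chain $X^h$ of [6] makes symmetric steps $\pm\sqrt h$ on the open edges. From $O$ it moves to $(\iota,\sqrt h)$ with probability $p\gamma^\iota$, where $p:=\sqrt h/(\eta+\sqrt h)$, and otherwise stays at $O$.

Let $n\ge2$, $\delta:=T/n$ and $X_k:=X(k\delta)$, and let $P$ be the transition kernel of $(X_k)$. Unless another starting point is specified, $X_0=O$. A *scheme* is a random sequence $Y=(Y_0,\dots,Y_n)$ in $\Gamma$ with $Y_0=O$.

**Definition 2.1.** A coupling of $(X_k)$ and $(Y_k)$ is *non-anticipating* if, with $\mathcal F_k:=\sigma(X_j,Y_j:j\le k)$, for every $k<n$,
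$$
\operatorname{Law}(X_{k+1}\mid\mathcal F_k)=P(X_k,\cdot),\qquad
\operatorname{Law}(Y_{k+1}\mid\mathcal F_k)=\operatorname{Law}(Y_{k+1}\mid Y_0,\dots,Y_k).
$$
The *strong error* $\mathcal E(Y)$ is the infimum of $\mathbb E\,d(X(T),Y_n)$ over all such couplings.

Within one interval the two processes may be coupled in any way, depending on their whole joint past. We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on $\mathcal F_k$.

**Rescaled units.** The theorems are stated in the original units. In all lemmas and proofs we divide time by $\delta$ and length by $\sqrt\delta$. The horizon is then $n$, and an error $a\sqrt n$ corresponds to $a\sqrt T$ in the original units. Put $\lambda:=2\sqrt\delta/\eta\in(0,\infty]$. Let $\mathbf e$ be exponential with rate $\lambda$, so that $\mathbf e=0$ if $\eta=0$, and let $I$ have law $\gamma$. These variables, and $\mathbf g$ below, are independent of each other and of $(z,H)$.

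The next three lemmas are proved in Appendix A.

**Lemma 2.2.**

(i) *Let $B\sim\mathcal N(0,t)$ and $z=r+B$, and let $H$ be an event with $\mathbb P(H\mid B)=\min\{1,e^{-2rz/t}\}$. Started at $(\iota,r)$, the diffusion at time $t$ has the law of*
$$
(\iota,z)\ \text{ off }H,\qquad (I,(|z|-\mathbf e)_+)\ \text{ on }H .
$$

(ii) *Let $\varepsilon=\sqrt{h/\delta}$, and assume $\eta=0$ or $\sqrt h\le\eta/2$. Let $(S_j)$ be a simple random walk, $z=r+\varepsilon S_m$, and $H=\{r+\varepsilon S_j=0\text{ for some }0\le j\le m\}$. Started at the lattice point $(\iota,r)$, the chain after $m$ steps has the law of*
$$
(\iota,z)\ \text{ off }H,\qquad (I,(\langle z\rangle-\varepsilon\mathbf g)_+)\ \text{ on }H .
$$
*If $\eta=0$, then $\langle z\rangle=|z|$ and $\mathbf g=0$. If $\eta>0$, then $\langle z\rangle=\max\{z,-z-\varepsilon\}$ and $\mathbf g$ is geometric, with $\mathbb P(\mathbf g\ge j)=(1-2p)^j$ for $j\ge0$.*

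Let $\ell(r)$ be the mean of $L(1)$ when $|X_0|=r$. Then
$$
\mathbb E_x\pi^\iota(X_1)=\pi^\iota(x)+\gamma^\iota\ell(|x|),\qquad \mathbb E_x|X_1|=|x|+\ell(|x|).\tag{2.1}
$$

**Lemma 2.3.**

(a) *From any $x$, the diffusion visits $O$ by time $1$ with probability at most $e^{-|x|^2/2}$, and $\mathbb P_x(d(x,X_1)>a)\le Ce^{-ca^2}$. For $k\ge1$, the law of $|X_k|$ has density at most $2/\sqrt k$ on $(0,\infty)$.*

(b) *The function $\ell$ is nonincreasing, $\ell(r)\le\min\{1,\lambda\}e^{-r^2/2}$, and*
$$
\min\{1,|r-r'|\}\,(\ell(r)+\ell(r'))\le C|\ell(r)-\ell(r')| .
$$

(c) *If $X_0=O$, there is $m_0>0$, independent of $n$, such that for every Borel $\varphi\ge0$,*
$$
\sum_{k<n}\mathbb E\,\ell(|X_k|)=\mathbb E|X_n|=m_0\sqrt n,\qquad
\sum_{k<n}\mathbb E[\varphi(|X_k|);X_k\ne O]\le4\sqrt n\int_0^\infty\varphi .
$$

**Lemma 2.4.** *Two copies $X,X'$ of the diffusion, with arbitrary starting points, can be coupled so that:*

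(i) *$|X|-|X'|$ is constant until one of them visits $O$, and never takes both strict signs;*

(ii) *$d_\gamma(X,X')+(N-2)\big||X|-|X'|\big|$ is a martingale.*

*In particular, $W_1(P(x,\cdot),P(x',\cdot))\le Cd(x,x')$, where $W_1$ is the Wasserstein distance associated with $d$.*

## 3. Strong approximation of the diffusion on the network: a lower bound

### 3.1. Formulation of the lower bound

**Definition 3.1.** A scheme has *at most $M$ likely successors* if, for each $k<n$, there is a set $\mathcal A_k$ of at most $M$ points, depending measurably on $Y_0,\dots,Y_k$, such that
$$
\mathbb P(Y_{k+1}\in\mathcal A_k\mid Y_0,\dots,Y_k)\ge\tfrac12 .
$$

**Theorem 3.2.** *Let $X$ be the driftless diffusion started at $O$, with $N\ge3$ and $\eta\ge0$. For every $n\ge2$ and every scheme $Y$ with at most $M$ likely successors,*
$$
\mathcal E(Y)\ge c\min\Big\{1,\frac{\log n}{M}\Big\}.
$$

The geometry of the vertex enters through one inequality. An adapted integrable sequence $(Y_k)$ in $\Gamma$ is *balanced* if there are $\mathcal F_k$-measurable variables $\ell_k$ such that
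$$
\mathbb E_k\pi^\iota(Y_{k+1})=\pi^\iota(Y_k)+\gamma^\iota\ell_k\qquad\text{for all }\iota .
$$
This is a discrete-time, weighted version of the spider martingales of [4]. Both the diffusion and the chain $X^h$ are balanced.

Let $Y,Y'$ be balanced in the same filtration, and put
$$
D_k^\iota:=\frac{\pi^\iota(Y_k)-\pi^\iota(Y'_k)}{\gamma^\iota},\qquad
G_k:=\mathbb E_kd_\gamma(Y_{k+1},Y'_{k+1})-d_\gamma(Y_k,Y'_k).
$$
Choose, $\mathcal F_k$-measurably, two distinct edges whose union contains $Y_k$ and $Y_k'$. The other $N-2$ edges are called *free at time $k$*.

**Lemma 3.3.** *We have*
$$
G_k\ \ge\sum_{\iota\text{ free at time }k}\mathbb E_k|D^\iota_{k+1}|\ \ge\ (N-2)|\ell_k-\ell_k'| .
$$

*Proof.* Label the two chosen edges $1$ and $2$. Then $D_k^1D_k^2\le0$ and the other coordinates vanish, so $d_\gamma(Y_k,Y_k')=|D_k^1-D_k^2|$. Every coordinate has conditional mean increment $\ell_k-\ell_k'$. Hence
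$$
\mathbb E_k\big(|D^1_{k+1}|+|D^2_{k+1}|\big)\ge\big|\mathbb E_k(D^1_{k+1}-D^2_{k+1})\big|=d_\gamma(Y_k,Y'_k).
$$
For a free edge, $\mathbb E_k|D^\iota_{k+1}|\ge|\mathbb E_kD^\iota_{k+1}|=|\ell_k-\ell_k'|$. ∎

### 3.2. Proof of the lower bound

Fix a non-anticipating coupling of $X$ with a scheme $Y$ that has at most $M$ likely successors. We construct a triple $(X,X',Y)$ recursively. Given the past of the triple, draw $Y_{k+1}$ from its conditional law given $Y_0,\dots,Y_k$. Next draw $X_{k+1}$ from its conditional law, in the given coupling, given $(X_0,\dots,X_k,Y_0,\dots,Y_{k+1})$. Independently, draw $X'_{k+1}$ by the same rule, with $X'_0,\dots,X'_k$ in place of $X_0,\dots,X_k$.

By Definition 2.1 and induction, $(X,Y)$ and $(X',Y)$ both have the law of the given coupling. Moreover, $X$ and $X'$ are Markov with kernel $P$ in the filtration of the triple, which we now denote by $(\mathcal F_k)$. Set
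$$
r_k:=|X_k|,\qquad r'_k:=|X'_k|,\qquad s_k:=r_k+r_k'+2,\qquad \mathcal D:=\mathbb E\,d_\gamma(X_n,X_n').
$$
The triangle inequality and Lemma 3.3 give
$$
\mathcal D\le C\,\mathbb E\,d(X_n,Y_n),\qquad
\mathbb E|r_n-r_n'|\le\mathcal D,\qquad
\sum_{k<n}\mathbb E|\ell(r_k)-\ell(r_k')|\le\mathcal D.\tag{3.1}
$$
For a sufficiently large constant $K\ge3$, define
$$
\mathcal S:=\sum_{k<n}\mathbb E\Big[\frac{\mathbf 1_{\{r_k\wedge r_k'\ge K\}}}{s_k}\Big].
$$

We need three estimates, whose proofs are in Appendix B. The first says that the scheme carries too little information to keep the two copies together.

**Lemma 3.4.** *For $\mathcal F_k$-measurable $\alpha\ge1$ and $\beta\in\mathbb R$, on $\{r_k\ge K\}$,*
$$
\mathbb E_k\big|\alpha(r_{k+1}-r_k)-\beta(r'_{k+1}-r'_k)\big|\ge\frac1{128M}.
$$
*The same holds with the two copies interchanged.*

The second charges a cost of order $1/(Ms_k)$ to every step at which both copies are away from the vertex.

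**Lemma 3.5.** *We have $\mathcal S\le CM\mathcal D$.*

The third shows that copies which end close to each other accumulate such steps on logarithmically many scales.

**Lemma 3.6.** *There is a constant $n_0$ such that, if $n\ge n_0$ and $\mathcal D\le m_0\sqrt n/4$, then $\mathcal S\ge c\sqrt n\log n$.*

*Proof of Theorem 3.2.* Let $n\ge n_0$. Either $\mathcal D>m_0\sqrt n/4$, or Lemmas 3.5 and 3.6 give $\mathcal D\ge cM^{-1}\sqrt n\log n$. For the finitely many $n$ with $2\le n<n_0$, Lemma 3.4 with $\alpha=\beta=1$ gives
$$
\mathcal D\ge\mathbb E|r_n-r'_n|\ge\frac{c}{M}.
$$
Indeed, its proof allows any $\mathcal F_k$-measurable term to be added inside the absolute value, and $\mathbb P(r_{n-1}\ge K)>0$.

In all cases $\mathcal D\ge c\sqrt n\min\{1,M^{-1}\log n\}$. Apply (3.1), return to the original units, and take the infimum over couplings. ∎

**Remark 3.7 (Random bits).** The proof is unchanged if $Y_1,\dots,Y_n$ are replaced by innovations of which the final approximation is a function. Suppose a method draws $b$ fresh random bits per interval, and these bits are coupled with $X$ as in Definition 2.1. Its error is then at least $c\min\{1,2^{-b}\log n\}$. Convergence thus requires $b-\log_2\log n\to\infty$.

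## 4. The strong error of the random-walk scheme

We now show that the chain of [6] attains the bound of Theorem 3.2.

**Theorem 4.1.** *Let $X$ be the driftless diffusion started at $O$, with $N\ge3$ and $\eta\ge0$. For integers $n\ge2$ and $w\ge1$, let $h=T/(nw)$ and $Y_k=X^h_{kw}$, with $X_0^h=O$. Then*
$$
c\min\Big\{1,\frac{\log n}{\sqrt w}\Big\}\le\mathcal E(Y)\le C\min\Big\{1,\frac{\log n}{\sqrt w}\Big\}.
$$
*In particular, as $h\to0$, we have $\mathcal E(Y)\to0$ if and only if $w/\log^2(1/h)\to\infty$.*

Put $\varepsilon:=w^{-1/2}$. In the next two lemmas we assume $\varepsilon\le\varepsilon_0$. The constant $\varepsilon_0\le1/8$ is chosen so that $\sqrt h\le\eta/2$ when $\eta>0$. Let
$$
\mathcal C:=\{\pi^1,\dots,\pi^N,|\cdot|\},\qquad
\omega(0):=\min\{1,\lambda\},\qquad \omega(r):=\frac1{1+r}\quad(r>0).
$$

Over one interval, the chain differs from the diffusion by a centered error and a remainder localized near the vertex.

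**Lemma 4.2.** *Let $y$ be a lattice point. The position $Y^+$ of the chain after $w$ steps from $y$ can be coupled with $\widetilde X\sim P(y,\cdot)$ and a real variable $\zeta$ so that $\mathbb E\zeta=0$, $\mathbb E\zeta^2\le C\varepsilon^2$, and*
$$
\mathbb E\big|\pi(Y^+)-\pi(\widetilde X)-\zeta\mathbf 1_{\{\pi(y)>0\}}\big|\le C\varepsilon\,\omega(|y|)\qquad(\pi\in\mathcal C).
$$

We define the coupling as follows. Given $(X_k,Y_k)$, run the pair of Lemma 2.4 from these two points for one unit of time, and call its endpoint $(X_{k+1},\widetilde X)$. Then draw $(Y_{k+1},\zeta)$ from its conditional law given $\widetilde X$ in Lemma 4.2. Both conditional marginals are correct, so this coupling is non-anticipating.

To estimate its error we smooth the absolute value. Let
$$
v(D,a):=|D|+\frac{\big((a-|D|)_+\big)^2}{2a}\quad(a>0),\qquad v(D,a):=|D|\quad(a\le0),
$$
and $V_k^\pi:=v\big(\pi(X_k)-\pi(Y_k),\,\varepsilon\pi(Y_k)\big)$.

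**Lemma 4.3.** *For every $\pi\in\mathcal C$,*
$$
\mathbb E_kV^\pi_{k+1}-V_k^\pi\le\mathbb E_k|\pi(X_{k+1})-\pi(\widetilde X)|-|\pi(X_k)-\pi(Y_k)|+C\varepsilon\,\omega(|Y_k|).
$$

Both lemmas are proved in Appendix C.

*Proof of Theorem 4.1.* One step of the chain raises the mean of $|\cdot|^2$ by at most $\varepsilon^2$. Hence $\mathbb E_k|Y_{k+1}|^2\le|Y_k|^2+1$.

If $|Y_k|<2$, then $|Y_{k+1}|\le4$ with conditional probability at least $11/16$. If $|Y_k|\ge2$, Kolmogorov's inequality gives $d(Y_k,Y_{k+1})\le2$ with conditional probability at least $3/4$. Thus $Y$ has at most $C\sqrt w$ likely successors, and Theorem 3.2 gives the lower bound.

For the upper bound, the independent coupling gives $\mathcal E(Y)\le C$, so we may assume $\varepsilon\le\varepsilon_0$. Add the inequalities of Lemma 4.3, with weight $1/\gamma^\iota$ for $\pi^\iota$ and weight $N-2$ for $|\cdot|$. By Lemma 2.4(ii), the first two terms on the right cancel in this sum. Since $v(D,a)\ge|D|$ and $V_0^\pi=0$,
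$$
\mathbb E\,d(X_n,Y_n)\le C\varepsilon\sum_{k<n}\mathbb E\,\omega(|Y_k|).
$$

We have $\max_i\mathbb P(S_{kw}=i)\le C\varepsilon/\sqrt k$. Conditioning on $\mathbf g$ in Lemma 2.2(ii) therefore gives
$$
\mathbb P(j<|Y_k|\le j+1)\le C/\sqrt k\qquad(j\ge0,\ k\ge1).
$$
It follows that $\mathbb E[\omega(|Y_k|);Y_k\ne O]\le Ck^{-1/2}\log(2k)$. At the vertex, $\mathbb P(Y_k=O)\le C/\sqrt k$ if $\eta=0$, while $\omega(0)\le C/\sqrt n$ if $\eta>0$. Altogether,
$$
\mathbb E\,d(X_n,Y_n)\le C\varepsilon\sqrt n\log n,
$$
which is the upper bound. The last assertion follows from $\log(T/h)=\log n+\log w$. ∎

**Remark 4.4 (Comparison with the line).** If $N=2$, $\gamma^1=\gamma^2$ and $\eta=0$, the two processes are Brownian motion and simple random walk. Couple their increments independently on each interval by (C.1). The errors are independent and centered, so $\mathcal E(Y)\le Cw^{-1/2}$ for all $n$. The logarithm in Theorem 4.1 is therefore caused by the vertex.

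## 5. Euler–Maruyama-type schemes with continuous increments

Theorem 3.2 does not apply to schemes with Gaussian increments. For balanced schemes, however, Lemma 3.3 shows that local errors near the vertex add up without cancellation.

**Theorem 5.1.** *Let $X$ be the driftless diffusion started at $O$, with $N\ge3$ and $\eta\ge0$. Let $n\ge2$ and $\kappa\in(0,1]$, and let $J\subset(0,\infty)$ be a nondegenerate compact interval. Suppose that, in some filtration, $(X_k)$ is Markov with kernel $P$, the scheme $Y$ is balanced, and for every $k<n$,*
$$
W_1\big(\operatorname{Law}(Y_{k+1}\mid\mathcal F_k),P(Y_k,\cdot)\big)\ge\kappa\sqrt\delta\qquad\text{on }\{|Y_k|\in\sqrt\delta\,J\}.
$$
*Then $\mathbb E\,d(X(T),Y_n)\ge c_J\kappa$, where $c_J>0$ does not depend on $n$, $\kappa$ or $Y$.*

*Proof.* Constants may now depend on $J$. We use the notation of Lemma 3.3 for the pair $(X,Y)$. Let $J'$ be the middle third of $J$. For $k\le n-2$, let $A_k$ be the event that $|X_{k+1}|\in J'$ and that the edge $\iota$ containing $X_{k+1}$ was free at time $k$. We claim that
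$$
|D^\iota_{k+1}|+G_{k+1}\ge c\kappa\qquad\text{on }A_k.\tag{5.1}
$$

If $\pi^\iota(Y_{k+1})\notin J$, then $|D^\iota_{k+1}|\ge|J|/3$, and (5.1) holds because $G_{k+1}\ge0$. Otherwise both points lie on $\Gamma^\iota$, so $|D^\iota_{k+1}|=d_\gamma(X_{k+1},Y_{k+1})$. The hypothesis and Lemma 2.4 then give
$$
|D^\iota_{k+1}|+G_{k+1}=\mathbb E_{k+1}d_\gamma(X_{k+2},Y_{k+2})\ge\kappa-C|D^\iota_{k+1}|,
$$
which again implies (5.1).

By (5.1) and Lemma 3.3,
$$
2\,\mathbb E\,d_\gamma(X_n,Y_n)\ge\sum_{k\le n-2}\mathbb E(G_k+G_{k+1})\ge c\kappa\sum_{k\le n-2}\mathbb P(A_k).
$$
In Lemma 2.2(i), consider the event that $\mathbf e\le1$, $-z-\mathbf e\in J'$ and $I$ is free. It shows that
$$
\mathbb P(A_k)\ge c\min\{1,\lambda\}\,\mathbb P(|X_k|\le1).
$$
If $\eta=0$, the last probability is at least $c/\sqrt n$. If $\eta>0$, then $\min\{1,\lambda\}\ge c/\sqrt n$ and $\mathbb P(X_k=O)\ge c$, by the same lemma. In both cases $\mathbb P(A_k)\ge c/\sqrt n$, and the result follows. ∎

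Let now $\eta=0$, and let $B_k\sim\mathcal N(0,\delta)$ and $I_k\sim\gamma$ be independent. The *overshoot scheme* moves from $Y_k=(\iota,r)$ to
$$
Y_{k+1}=\begin{cases}(\iota,r+B_k),& r>0\text{ and }r+B_k>0,\\ (I_k,|r+B_k|),&\text{otherwise.}\end{cases}
$$

**Corollary 5.2.** *For the driftless diffusion started at $O$, with $N\ge3$ and $\eta=0$, the overshoot scheme satisfies $\operatorname{Law}(Y_k)=\operatorname{Law}(X(k\delta))$ for every $k$. Nevertheless, $\liminf_{n\to\infty}\mathcal E(Y)>0$.*

*Proof.* The sequence $|Y_k|$ has the transition law of reflected Brownian motion. Given all the $B_j$, the current edge has law $\gamma$. This proves the first assertion.

For $r>0$, run the Gaussian random walk from $r$ until it first becomes nonpositive. Let $\varphi(r)$ be $r$ plus the mean absolute value of its final position. For a standard normal $B$ and $a\ge0$ we have $\mathbb E[B-a\mid B\ge a]\le1$, so $r\le\varphi(r)\le r+1$. Conditioning on the first step gives
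$$
\varphi(r)=\mathbb E[\varphi(r+B);\,r+B>0]\ge\mathbb E(r+B)_+>\tfrac13 .
$$

Replace $Y_k=(\iota,r)$ by $\widehat Y_k=(\iota,\varphi(r))$, leaving $O$ fixed. Under any non-anticipating coupling of $X$ and $Y$, the last identity shows that $\widehat Y$ is balanced.

Almost surely $|\widehat Y_{k+1}|>1/3$. On the other hand, for $|y|\in[1,2]$ the measure $P(y,\cdot)$ gives mass at least $c$ to $\{|x|\le1/6\}$. Theorem 5.1 therefore applies with $J=[1,2]$ and a constant $\kappa$. It yields $\mathbb E\,d(X_n,\widehat Y_n)\ge c\sqrt n$, and $d(Y_n,\widehat Y_n)\le1$. ∎

**Remark 5.3 (Unobserved visits to the vertex).** By Lemma 2.2(i), the overshoot scheme becomes exact if the edge is also redrawn, with probability $e^{-2r(r+B_k)/\delta}$, when $r+B_k>0$. Omitting this correction leaves all marginals unchanged, yet it raises the strong error from zero to a positive constant.

## Appendix A. Proofs for the transition laws

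*Proof of Lemma 2.2.* (i) Warren's theorem [14] implies that sticky reflected Brownian motion started at $0$ has, at time $t$, the law of $(|B|-\mathbf e)_+$. Here the rate of $\mathbf e$ is twice the inverse of the stickiness, which equals $\lambda$ in our units. The edge has law $\gamma$, independently. For $r>0$, apply the strong Markov property at the first visit to $O$. The stated value of $\mathbb P(H\mid B)$ is the probability that a Brownian bridge from $r$ to $z$ visits $0$.

(ii) By the strong Markov property it again suffices to treat $r=0$. The case $\eta=0$ is immediate, so let $\eta>0$.

Let $A$ be the radial kernel of the chain on $\{0,1,\dots\}$, and let $A_0$ be the same kernel with $p$ replaced by $1/2$. Then $A_0$ is the kernel of $\max\{S_j,-S_j-1\}$. Define $Rf(j):=\mathbb Ef((j-\mathbf g)_+)$. This function is characterized by
$$
Rf(0)=f(0),\qquad Rf(j)-(1-2p)Rf(j-1)=2pf(j)\quad(j\ge1).
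$$
These relations give $A_0Rf(0)=Af(0)$ and, for $j\ge1$,
$$
A_0Rf(j)-(1-2p)A_0Rf(j-1)=p\,(f(j+1)+f(j-1))=2pAf(j).
$$
Hence $A_0R=RA$, and so $A^mf(0)=A_0^mRf(0)$. This is the claim. ∎

*Proof of Lemma 2.3.* (a) The reflection principle gives the bound on the hitting probability. In Lemma 2.2(i) we have $d(x,X_1)\le|B|+2r\mathbf 1_H$, which gives the tail bound. Conditioning on $\mathbf e$ bounds the density by $3(2\pi k)^{-1/2}$.

(b) We have $\ell(0)=\mathbb E(|B|-\mathbf e)_+\le\min\{1,\lambda\}$. Started at height $r+a$, the process must reach height $r$ before $L$ can grow. Therefore
$$
\ell(r+a)\le\ell(r)\,\mathbb P(|B|\ge a).
$$
All the assertions follow, since $\mathbb P(|B|\ge a)\le e^{-a^2/2}$ and $\mathbb P(|B|<a)\ge c\min\{1,a\}$.

(c) Use (2.1), with $m_0=\mathbb E|X(T)|/\sqrt T$ computed in the original units. The second estimate follows by summing the density bounds in (a). ∎

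*Proof of Lemma 2.4.* Suppose $|X'(0)|\le|X(0)|$ and $X(0)\in\Gamma^1$. Construct $X'$ together with its processes $W$ and $L$. Let $X(t)=(1,|X(0)|+W(t))$ until its first visit $\tau$ to $O$.

Before $\tau$, the gap $|X|-|X'|$ is constant on intervals where $X'\ne O$, and it is positive when $X'=O$. It is therefore nonnegative, and $X'(\tau)=O$. Set $X=X'$ after $\tau$. The strong Markov property shows that $X$ has the correct law, and (i) holds.

Up to time $\tau$, the expression in (ii) equals
$$
\frac{|X|-\pi^1(X')}{\gamma^1}+\sum_{\iota\ne1}\frac{\pi^\iota(X')}{\gamma^\iota}+(N-2)(|X|-|X'|).
$$
Its compensator is $\big(-1+(N-1)-(N-2)\big)L=0$. From time $\tau$ on, the expression vanishes. ∎

## Appendix B. Proofs for the lower bound

When $k$ is fixed we drop this index. We mark values at time $k+1$ with a superscript $+$, write $\Delta$ for increments, and put $\ell=\ell(r)$, $\ell'=\ell(r')$.

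*Proof of Lemma 3.4.* Let $Z=\alpha\Delta r-\beta\Delta r'+\theta$, with $\theta$ any $\mathcal F_k$-measurable term, and let $t=1/(32M)$. For $y\in\mathcal A_k$ and any interval $J$, Lemma 2.3(a) gives
$$
\mathbb P_k(Y_{k+1}=y,\ r^+\in J\setminus\{0\})\le2|J| .
$$
Given $\mathcal F_k$ and $Y_{k+1}=y$, the variables $r^+$ and $r'^+$ are independent. For fixed $r'^+$, the condition $|Z|\le t$ confines $r^+$ to an interval of length at most $2t$. Hence
$$
\mathbb P_k(Y_{k+1}\in\mathcal A_k,\ r^+>0,\ |Z|\le t)\le4tM=\tfrac18 .
$$
We also have $\mathbb P_k(Y_{k+1}\notin\mathcal A_k)\le\frac12$ and $\mathbb P_k(r^+=0)\le e^{-K^2/2}\le\frac18$. Thus $\mathbb P_k(|Z|>t)\ge\frac14$. ∎

*Proof of Lemma 3.5.* Put $\varepsilon:=1/M$ and
$$
u:=\frac{r-r'}{s},\qquad f(u):=\int_0^u\arctan(t/\varepsilon)\,dt,\qquad V:=sf(u).
$$
The function $f$ is convex, $f''(u)=\varepsilon/(\varepsilon^2+u^2)$, $|f'|\le2$, and $0\le f(u)\le uf'(u)\le2|u|$. We have the exact identity
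$$
\Delta V=(f(u)-uf'(u))\Delta s+f'(u)(\Delta r-\Delta r')+s^+F,\tag{B.1}
$$
where $F:=f(u^+)-f(u)-f'(u)(u^+-u)\ge0$.

The first two terms of (B.1) have conditional mean
$$
(f(u)-uf'(u))(\ell+\ell')+f'(u)(\ell-\ell')\ge-C|\ell-\ell'|,\tag{B.2}
$$
by Lemma 2.3(b) and the bound $|u|\le\min\{1,|r-r'|\}$.

To estimate the last term, let $\rho:=\varepsilon+|u|$ and
$$
Z:=s^+(u^+-u)=(1-u)\Delta r-(1+u)\Delta r'.
$$
On $[u-\rho,u+\rho]$ we have $f''\ge\varepsilon/(5\rho^2)$. With $t=|u^+-u|$, this gives $F\ge\varepsilon t^2/(10\rho(\rho+t))$. By the Cauchy–Schwarz inequality,
$$
\mathbb E_k[s^+F]\ge\frac{\varepsilon}{10\rho}\,\mathbb E_k\frac{Z^2}{\rho s^++|Z|}
\ge\frac{\varepsilon}{10\rho}\,\frac{(\mathbb E_k|Z|)^2}{\rho\,\mathbb E_ks^++\mathbb E_k|Z|}.\tag{B.3}
$$

We claim that
$$
\mathbb E_k|Z|\ge c\rho\qquad\text{on }\{r\wedge r'\ge K\}.\tag{B.4}
$$
One of the coefficients $1\pm u$ is at least $1$, so Lemma 3.4 gives $\mathbb E_k|Z|\ge\varepsilon/128$. It remains to prove $\mathbb E_k|Z|\ge|u|/4$. By symmetry we may assume $r\ge r'$.

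Let $\mu(r)$ be the mean negative part of a radial increment from height $r$. The negative part is $1$-Lipschitz, so
$$
\mathbb E_k|Z|\ge(1+u)\mu(r')-(1-u)\mu(r)=u\,(\mu(r)+\mu(r'))-(\mu(r)-\mu(r')).
$$
By Lemma 2.3(a), $\mu(r)\to(2\pi)^{-1/2}$ as $r\to\infty$, uniformly in $\lambda$. For $K$ large, the first term is thus at least $u/2$. We show that $\mu(r)-\mu(r')\le u/4$.

- If $r>2r'$, then $u\ge1/4$, while $\mu(r)-\mu(r')\le1/16$ for $K$ large.
- If $r\le2r'$, compute $\mu(r)$ and $\mu(r')$ in the coupling of Lemma 2.4. The gap can decrease by at most $r-r'$, and only if the lower copy visits $O$. Hence, for $K$ large,
$$
\mu(r)-\mu(r')\le(r-r')e^{-r'^2/2}\le4ur'e^{-r'^2/2}\le u/4 .
$$

This proves (B.4) and fixes $K$.

The right side of (B.3) is increasing in $\mathbb E_k|Z|$, and $\mathbb E_ks^+\le s+2\le2s$. Combining (B.1)–(B.4), we get
$$
\mathbb E_k\Delta V\ge\frac{c\varepsilon}{s}\mathbf 1_{\{r\wedge r'\ge K\}}-C|\ell-\ell'| .
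$$
Sum over $k<n$. Since $V_0=0$ and $V_n\le2|r_n-r_n'|$, the bounds (3.1) give $\varepsilon\mathcal S\le C\mathcal D$. ∎

*Proof of Lemma 3.6.* Let $n\ge16$, $U:=r\wedge r'$ and $\Lambda:=\log\min\{s,n^{1/4}\}$. We estimate the three terms in
$$
\Delta(U\Lambda)=\Lambda\,\Delta U+U\,\Delta\Lambda+\Delta U\,\Delta\Lambda .
$$

*First term.* Concavity of the minimum gives
$$
\mathbb E_k\Delta U\le\max\{\ell,\ell'\}=|\ell-\ell'|+\ell(r\vee r').
$$
With $\psi(r):=\ell(r)\log(2+2r)$, it follows that
$$
\Lambda\,\mathbb E_k\Delta U\le\tfrac14|\ell-\ell'|\log n+\psi(r)+\psi(r').
$$
By (3.1) and Lemma 2.3(b),(c), the expectations sum to at most $\frac14\mathcal D\log n+C\sqrt n$.

*Second term.* As a function of $s$, $\Lambda$ is concave with slope in $[0,1/s]$. Thus $U\,\mathbb E_k\Delta\Lambda\le\ell+\ell'$, and the expectations sum to at most $2m_0\sqrt n$.

*Third term.* The variable $\Theta:=|\Delta r|+|\Delta r'|$ has uniformly sub-Gaussian conditional tails. We have $|\Delta U|\le\Theta$ and, since $s^+\ge2$,
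$$
|\Delta\Lambda|\le\frac{\Theta}{s\wedge s^+}\le\frac{\Theta(1+\Theta)}{s}.
$$
Hence $\mathbb E_k|\Delta U\Delta\Lambda|\le C/s$. The steps with $U\ge K$ contribute at most $C\mathcal S$. Those with $0<U<K$ contribute at most $C\sqrt n$, by Lemma 2.3(c).

If $U=0$, say $r=0$, then $0\le\Delta U\le r^+$ and $\Delta\Lambda\le\log(1+\Theta)$. Distinguishing whether or not $\Theta\le\log n$, we obtain
$$
\mathbb E_k[\Delta U\Delta\Lambda]\le(\ell+\ell')\log(1+\log n)+C/n .
$$
These steps contribute at most $C\sqrt n\log\log n$.

Adding the three estimates gives
$$
\mathbb E[U_n\Lambda_n]\le C\mathcal S+\tfrac14\mathcal D\log n+C\sqrt n\log\log n .
$$
On the other hand, $U_n\Lambda_n\ge\frac14(U_n-n^{1/4})\log n$ and $\mathbb EU_n\ge m_0\sqrt n-\mathcal D$. Therefore
$$
C\mathcal S\ge\tfrac14\big(m_0\sqrt n-2\mathcal D-n^{1/4}\big)\log n-C\sqrt n\log\log n,
$$
and the lemma follows. ∎

## Appendix C. Proofs for the random-walk scheme

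*Proof of Lemma 4.2.* By Tusnády's lemma [8], $S_w$ can be coupled with a standard normal $B$ so that
$$
\zeta:=\varepsilon S_w-B\qquad\text{satisfies}\qquad|\zeta|\le C\varepsilon(1+B^2).\tag{C.1}
$$
Let $r=|y|$, $z=r+B$ and $z'=r+\varepsilon S_w$. We use the two representations of Lemma 2.2 with the same $I$. The hitting events are drawn with a common uniform variable, according to their conditional probabilities $q(z)=\min\{1,e^{-2rz}\}$ for the diffusion and $q_w(z')$ for the chain.

If $\eta>0$, put
$$
\lambda':=-\varepsilon^{-1}\log(1-2p)=2\varepsilon^{-1}\operatorname{artanh}(\sqrt h/\eta)=\lambda(1+O(\varepsilon^2)),
\qquad \mathbf g:=\Big\lfloor\frac{\lambda\mathbf e}{\lambda'\varepsilon}\Big\rfloor .
$$
Then $\mathbf g$ has the required law, and $|\varepsilon\mathbf g-\mathbf e|\le\varepsilon+C\varepsilon^2\mathbf e$. For every $\eta\ge0$, when both hitting events occur,
$$
d(Y^+,\widetilde X)\le C\varepsilon(1+r+B^2)\,\mathbf 1_{\{\mathbf e\le C(1+r+B^2)\}},\tag{C.2}
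$$
because both points equal $O$ if the indicator vanishes. If $r=0$, both events are certain, and (C.2) has mean at most $C\varepsilon\min\{1,\lambda\}$. This proves the lemma for $r=0$.

Let $r>0$. For $z'\le0$ we have $q_w(z')=q(z')=1$. For $z'>0$, the reflection principle gives
$$
q_w(z')=\frac{\mathbb P(\varepsilon S_w=z'+r)}{\mathbb P(\varepsilon S_w=|z'-r|)}.
$$
This vanishes if $z'+r>\varepsilon w$. Otherwise,
$$
-\log q_w(z')=\sum_j2\operatorname{artanh}\frac j{w+1},
$$
where $j$ runs from $|z'-r|/\varepsilon+1$ to $(z'+r)/\varepsilon-1$ in steps of $2$. These values of $j$ sum to $wrz'$, so $q_w(z')\le e^{-rz'}$.

If $\varepsilon(z'+r)\le1/2$, the same formula gives $-\log q_w(z')=2rz'\big(1+O(\varepsilon^2(1+r+z')^2)\big)$. Consequently
$$
|q_w(z')-q(z')|\le C\varepsilon^2(1+r+z')^2e^{-rz'/2}.
$$
This also holds if $\varepsilon(z'+r)>1/2$, since both terms on the left are at most $e^{-rz'}$. In addition,
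$$
|q(z')-q(z)|\le2r|\zeta|\,e^{-2r(z\wedge z')_+}.
$$

Consider now $|\pi(Y^+)-\pi(\widetilde X)-\zeta\mathbf 1_{\{\pi(y)>0\}}|$.

- If neither hitting event occurs, it is zero.
- Both occur with conditional probability at most $q(z)$, and it is then bounded by $|\zeta|$ plus the right side of (C.2).
- Exactly one occurs with conditional probability $|q_w(z')-q(z)|$, and it is then at most $C(1+r+B^2)$.

Its mean is therefore at most
$$
C\varepsilon\,\mathbb E\big[(1+r+B^2)^3e^{-r(z\wedge z')_+/2}\big].
$$
By the Gaussian and Hoeffding bounds, $\mathbb P(z\wedge z'<r/2)\le2e^{-r^2/8}$. The last display is thus at most $C\varepsilon e^{-cr^2}\le C\varepsilon\,\omega(r)$. ∎

*Proof of Lemma 4.3.* The function $v$ is Lipschitz and $|D|\le v(D,a)\le|D|+|a|/2$. For $a>0$ and all $\xi\in\mathbb R^2$,
$$
v\big((D,a)+\xi\big)\le v(D,a)+\nabla v(D,a)\cdot\xi+C|\xi|^2/a.\tag{C.3}
$$
For $|\xi|\le a/2$, this holds because $\nabla v$ is Lipschitz with constant $C/a$ in that region. For $|\xi|>a/2$, it follows from the Lipschitz bound on $v$.

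Write $r=|Y_k|$, $D=\pi(X_k)-\pi(Y_k)$ and $\widetilde D=\pi(X_{k+1})-\pi(\widetilde X)$.

*Case 1: $\pi(Y_k)=0$ or $r\le1$.* Lemma 4.2 gives $\mathbb E_k|\pi(Y_{k+1})-\pi(\widetilde X)|\le C\varepsilon\,\omega(r)$. By (2.1) and Lemma 2.3(b), $\mathbb E_k\pi(\widetilde X)\le C\omega(r)$. The claim follows from $V_k^\pi\ge|D|$ and
$$
V_{k+1}^\pi\le|\widetilde D|+|\pi(Y_{k+1})-\pi(\widetilde X)|+\varepsilon\pi(Y_{k+1}).
$$

*Case 2: $\pi(Y_k)=r>1$.* Let $a=\varepsilon r$ and $a^+=\varepsilon(\pi(\widetilde X)+\zeta)$. By Lemma 4.2, replacing $V^\pi_{k+1}$ by $v(\widetilde D-\zeta,a^+)$ changes its conditional mean by at most $C\varepsilon/r$. Define $R$ by
$$
v(\widetilde D-\zeta,a^+)-|\widetilde D|=v(D-\zeta,a^+)-|D|+R .\tag{C.4}
$$
Then $|R|\le2|\zeta|+|a^+|$. Moreover, $R=0$ outside an event of conditional probability at most $C/r^2$, for the following reasons.

- If $|D|\le r/2$, then $\pi(X_k)=|X_k|\ge r/2$. By Lemma 2.4(i), $\widetilde D=D$ unless one of the two diffusion paths visits $O$. Lemma 2.3(a) bounds the probability of a visit.
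- If $|D|>r/2$, suppose that $|\pi(X_{k+1})-\pi(X_k)|$, $|\pi(\widetilde X)-r|$ and $|\zeta|$ are all at most $r/16$. Then $\widetilde D$, $D-\zeta$ and $\widetilde D-\zeta$ have the sign of $D$ and modulus at least $r/4\ge a^+$, so $R=0$. Chebyshev's inequality bounds the complementary event.

Since $\mathbb E_k\big[\zeta^2+(a^+-a)^2\big]\le C\varepsilon^2$, the Cauchy–Schwarz inequality yields
$$
\mathbb E_k|R|\le C\varepsilon/r+Ca/r^2\le C\varepsilon/r .
$$
Finally, $\mathbb E_k\zeta=0$ and $|\mathbb E_k(a^+-a)|\le\varepsilon\ell(r)$. By (C.3),
$$
\mathbb E_kv(D-\zeta,a^+)\le V_k^\pi+C\varepsilon\ell(r)+C\varepsilon^2/a\le V_k^\pi+C\varepsilon/r .
$$
Taking conditional expectations in (C.4) completes the proof. ∎
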